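\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\WIP}{\mathrm{WIP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MYP}{\mathrm{MYP}}
\allowdisplaybreaks

\title{A sharp $1-1/e$ bound on the savings of the Whittle index policy\\ for monotone bandits with controlled restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless bandit with controlled restarts, the active action resets the state of an arm. Such arms are always indexable, and the Whittle index policy is nearly optimal for them in numerical studies. We determine its worst case for finite arms whose passive dynamics and costs are monotone and whose restart distribution is stochastically no worse than any passive transition. Performance is measured by the discounted cost saved relative to never restarting, and idling is allowed. For any number of non-identical arms and any number~$m$ of activations per step, the policy obtains at least $1-1/e$ of the optimal saving, less an explicit start-up term. This term is zero if the arms start in absorbing worst states. It is $O(1-\beta)$ as the discount factor $\beta$ tends to one if the passive chains are unichain. We then construct examples which show that $1-1/e$ cannot be improved for any~$m$, even when a fixed set of arms is replicated indefinitely. In these examples the myopic policy is nearly optimal. Finally, we show that no positive constant is possible if the start-up term or the monotonicity of the costs is dropped.
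\end{abstract}

\section{Introduction}

A restless bandit problem asks how a few servers should be shared among many Markov processes, called arms, which keep evolving when they are not served. In several applications, service returns an arm to a fresh state: a machine is repaired~\cite{GMA05,AbM19,DAH24}, a web page is crawled~\cite{AB15}, or a sensor delivers an update~\cite{TM19}.

The general problem is \textsc{pspace}-hard~\cite{PT99}, and the usual approach is the index policy of Whittle~\cite{W88}. This policy is defined when the arms are indexable, and it is asymptotically optimal under a global attractor condition~\cite{WW90,V16}. Indexability alone does not guarantee good performance~\cite{GMS10,GNJT22}.

Akbarzadeh and Mahajan~\cite{AM22} proved that every arm with \emph{controlled restarts} is indexable and gave an $O(K^3)$ algorithm for the indices of an arm with $K$ states. Four of their five experiments use restart arms which are also \emph{stochastic monotone}. On their small structured instances, the optimal cost is at least $99.95\%$ of the cost of the index policy. On their larger instances, the index policy clearly improves on the myopic policy. We ask how much of this behaviour can be guaranteed for the whole class.

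Constant-factor guarantees are known for some related models. Guha, Munagala and Shi~\cite{GMS10} obtain a factor of $2$ with modified index policies, for arms which are observed only when played. Munagala and Shi~\cite{MS08} obtain a factor of $1.51$ in a preemptive replenishment model, where the Whittle index reduces to a greedy rule. For \emph{blocking bandits}, in which an arm is unavailable for a fixed time after each play, Basu et al.~\cite{BSSS19} show that playing the best available arm earns $1-1/e$ of the optimum in the long run. They also give an instance where it earns about $3/4$. When the reward is a non-decreasing function of the time since the last play, rounding a linear program gives $1-1/e$ for one play and $1-O(1/\sqrt m)$ for $m$ plays~\cite{PCS22}. We know of no earlier constant-factor guarantee for the unmodified Whittle index policy on non-identical, fully observed, stochastic monotone restart arms.

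This paper has three contributions. The first is such a guarantee (Theorem~\ref{thm:main}). Suppose that idling is allowed and that a restart is stochastically no worse than a passive transition. Then the index policy obtains $1-1/e$ of the optimal saving, up to an additive start-up term. The arms may recover spontaneously as well as deteriorate, and their order of priority may change with their states. The main idea is to follow the policy through the eyes of an observer who sees only the arms that are activated. For this observer the arms stay independent, and every arm that has been restarted drifts stochastically upwards while it waits.

The second is a family of examples showing that the constant is sharp for every number~$m$ of activations (Theorem~\ref{thm:tight}). The loss persists when $m$ and the number of arms grow in proportion. In the same examples, the cost of the index policy is an arbitrarily large multiple of the cost of the myopic policy.

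The third is a pair of examples showing that neither the start-up term nor the monotonicity of the costs can be removed (Propositions~\ref{prop:start} and~\ref{prop:nonmono}).

\paragraph{Notation}
Superscripts index arms and are dropped when a single arm is discussed. Measures are row vectors and functions are column vectors. We write $P_x$ for row $x$ of a matrix~$P$, $\delta_x$ for the unit mass at~$x$, and $[y]^+$ for $\max\{y,0\}$. For measures of equal mass, $\mu\preceq\mu'$ means that $\mu f\le\mu' f$ for every non-decreasing~$f$.

\section{Monotone restart bandits: model and index policy}

\subsection{Monotone restart arms}

An arm has a state space $\X=\{1,\dots,K\}$ and a cost function $c\colon\X\times\{0,1\}\to\mathbb R$. Under the passive action~$0$, its state moves according to a transition matrix~$P$. Under the active action~$1$, its next state is drawn from a distribution~$Q$ which does not depend on the current state.

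\begin{definition}[Monotone restart arm]
The arm is a \emph{monotone restart arm} if:
\begin{itemize}
\item[(M1)] $P_1\preceq P_2\preceq\dots\preceq P_K$;
\item[(M2)] $Q\preceq P_1$;
\item[(M3)] $c(x,1)$ and $c(x,0)-c(x,1)$ are non-decreasing in~$x$.
\end{itemize}
\end{definition}

For a restart arm, (M1) and (M3) are the conditions (D1)--(D4) which define stochastic monotone bandits in~\cite[Section~5.2]{AM22}. Condition (M2) is automatic when $Q=\delta_1$. We call $K$ the \emph{worst state}.

\subsection{The multi-armed problem}

There are $n$ independent monotone restart arms with given initial states $x_0^1,\dots,x_0^n$. At each time, a policy $g$ observes all the states $X^i_t$ and chooses actions $A^i_t\in\{0,1\}$ with $\sum_iA^i_t=m$, where $1\le m<n$. For a discount factor $\beta\in(0,1)$, its cost is
\[
 J(g)=(1-\beta)\,\EXP\Bigl[\sum_{t\ge0}\beta^t\sum_{i=1}^n c^i(X^i_t,A^i_t)\Bigr].
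\]
Let $J_0$ be the value of this expression when all arms stay passive forever. The \emph{saving} of $g$ is
\[
 S(g)=J_0-J(g).
\]
We write $\OPT$ for an optimal policy. The myopic policy $\MYP$ activates $m$ arms with the largest values of $c^i(X^i_t,0)-c^i(X^i_t,1)$.

\subsection{The Whittle index policy}

Consider one arm, and charge a penalty $\lambda\in\mathbb R$ for each activation. Its optimal cost, without the factor $1-\beta$, solves
\begin{equation}\label{eq:bellman}
 V_\lambda(x)=\min\bigl\{c(x,0)+\beta P_xV_\lambda,\; c(x,1)+\lambda+\beta QV_\lambda\bigr\}.
\end{equation}
The advantage of the active action is
\[
 \Delta_\lambda(x)=c(x,0)-c(x,1)-\lambda+\beta(P_x-Q)V_\lambda .
\]
The \emph{Whittle index} $w(x)$ is the unique zero of $\lambda\mapsto\Delta_\lambda(x)$; see Lemma~\ref{lem:arm}. The Whittle index policy $\WIP$ activates the $m$ arms with the largest values of $w^i(X^i_t)$, with ties resolved in favour of smaller~$i$.

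Subtracting a common constant from the active costs of all arms changes neither $\WIP$ nor $\OPT$, but it shifts all indices and all savings. A statement about ratios of savings therefore needs a normalisation. We use the following one.
\begin{itemize}
\item[(N)] At least $m$ arms have a non-negative index in every state.
\end{itemize}
Condition (N) holds if idling is allowed, because idling amounts to adding $m$ one-state arms with zero costs. By Lemma~\ref{lem:arm}.a, it also holds if $c^i(x,1)\le c^i(x,0)$ for all $i$ and~$x$. In particular, Experiments 1--4 of~\cite{AM22} satisfy (M1)--(M3) and~(N) once their common restart cost is subtracted.

\section{A guarantee for the Whittle index policy}

\subsection{Preliminary results}

Consider one arm. Let $d=(I-\beta P)^{-1}c(\cdot,0)$ be the cost of staying passive forever, and let
\[
 r(x)=c(x,0)-c(x,1)+\beta(P_x-Q)d
\]
be the amount saved by a single restart in state~$x$. The states in $\U_\lambda=\{x:\Delta_\lambda(x)\ge0\}$ are called \emph{urgent} at level~$\lambda$. The policy which is active exactly on $\U_\lambda$ is optimal in~\eqref{eq:bellman}. Let $N_\lambda(x)=\EXP[\sum_t\beta^tA_t\mid X_0=x]$ under this policy, and define
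\[
 \nu_\lambda=N_\lambda(K),\qquad p_\lambda=(1-\beta)\nu_\lambda\in[0,1],\qquad
 r_\lambda(x)=N_\lambda(x)-\beta QN_\lambda .
\]
Finally, let $\tau\ge0$ be the hitting time of $\U_\lambda$ by the passive chain, and put $\varphi_\lambda(x)=\EXP[\beta^\tau\mid X_0=x]$.

The indexability in part~a of the next lemma is a special case of a result of~\cite{AM22}. Part~c is an integral form of the decompositions used in the theory of conservation laws~\cite{BN96,N01}.

\begin{lemma}\label{lem:arm}
A monotone restart arm has the following properties.
\begin{enumerate}
\item[a.] $\Delta_\lambda(x)$ is strictly decreasing in $\lambda$ and has a unique zero $w(x)$. The index $w$ is non-decreasing, $w(x)\ge c(x,0)-c(x,1)$, and $\U_\lambda=\{x:w(x)\ge\lambda\}$.
\item[b.] $N_\lambda=\nu_\lambda\varphi_\lambda$, and $N_\lambda(x)$ is non-decreasing in $x$ and non-increasing in~$\lambda$. Moreover, $0\le r_\lambda\le1$, and $r_\lambda=1$ on $\U_\lambda$.
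\item[c.] $d(x)-V_\lambda(x)=\int_\lambda^\infty N_u(x)\,du$ and $w(K)=r(K)$. If $w(x)\ge0$, then $r(x)=\int_0^\infty r_\lambda(x)\,d\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (M1) and (M3), value iteration in~\eqref{eq:bellman} preserves non-decreasing functions. Hence $V_\lambda$ and $\Delta_\lambda$ are non-decreasing in~$x$, and $\U_\lambda$ is an upper set.

If $\U_\lambda=\emptyset$, then $N_\lambda$, $\nu_\lambda$, $\varphi_\lambda$ and $r_\lambda$ are all zero. Otherwise $K\in\U_\lambda$, and $N_\lambda$ equals $\nu_\lambda=1+\beta QN_\lambda$ throughout $\U_\lambda$. The strong Markov property then gives $N_\lambda=\nu_\lambda\varphi_\lambda$. The function $\varphi_\lambda$ is the limit of the iterates of $f\mapsto\max\{\ONE_{\U_\lambda},\beta Pf\}$ started at zero, so it is non-decreasing. We have $r_\lambda\le\nu_\lambda-\beta QN_\lambda=1$, with equality on $\U_\lambda$. By (M1) and (M2),
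\begin{equation}\label{eq:off}
 r_\lambda(x)=\beta(P_x-Q)N_\lambda\ge0\qquad\text{for }x\notin\U_\lambda .
\end{equation}

As a function of~$\lambda$, $V_\lambda(x)$ is the minimum of finitely many affine functions, one for each stationary policy. One of those attaining the minimum at $\lambda$ has slope $N_\lambda(x)$. Hence $N_\lambda(x)$ is non-increasing in $\lambda$, and it is the derivative of $V_\lambda(x)$ at all but finitely many points. This completes part~b.

The derivative of $\Delta_\lambda(x)$ is $-1$ if $\U_\lambda=\emptyset$. Otherwise it is $\beta P_xN_\lambda-\nu_\lambda\le-(1-\beta)\nu_\lambda\le-(1-\beta)$. Together with the monotonicity in $x$ and the inequality $(P_x-Q)V_\lambda\ge0$, this gives part~a.

For $\lambda>w(K)$ we have $V_\lambda=d$ and $N_\lambda=0$. Integrating the derivative of $V_\lambda$ gives the first formula of part~c. Since $\Delta_{w(x)}(x)=0$, that formula and~\eqref{eq:off} yield
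\[
 r(x)=w(x)+\beta(P_x-Q)(d-V_{w(x)})=w(x)+\int_{w(x)}^\infty r_\lambda(x)\,d\lambda .
\]
The integral vanishes for $x=K$. The last claim follows because $r_\lambda(x)=1$ for $\lambda\le w(x)$.
\end{proof}

For the multi-armed problem, define the \emph{load} at level $\lambda$ by $G_\lambda=\sum_ip^i_\lambda$. It is non-increasing in $\lambda$ and vanishes for large~$\lambda$. The second part of the next lemma is a form of Whittle's Lagrangian bound~\cite{W88}.

\begin{lemma}\label{lem:saving}
Every policy $g$ satisfies
\begin{equation}\label{eq:saving}
 S(g)=(1-\beta)\,\EXP\Bigl[\sum_{t\ge0}\beta^t\sum_iA^i_t\,r^i(X^i_t)\Bigr]
\end{equation}
and $S(g)\le\int_0^\infty\min\{m,G_\lambda\}\,d\lambda$. Identity~\eqref{eq:saving} does not require (M1)--(M3).
\end{lemma}

\begin{proof}
For each arm, $c(x,0)+\beta P_xd-d(x)=0$ and $c(x,1)+\beta Qd-d(x)=-r(x)$. Summing along the trajectory with weights $\beta^t$ and taking expectations gives~\eqref{eq:saving}.

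For $\lambda\ge0$, the optimality of each $V^i_\lambda$ gives $J(g)+\lambda m\ge(1-\beta)\sum_iV^i_\lambda(x^i_0)$. By Lemma~\ref{lem:arm}.b and~c, it follows that $S(g)\le\lambda m+\int_\lambda^\infty G_u\,du$. Now take $\lambda=\inf\{u\ge0:G_u\le m\}$.
\end{proof}

\subsection{The guarantee}

Let $\I$ be the set of arms which do \emph{not} start in an absorbing worst state. Thus $i\notin\I$ exactly when $x_0^i=K^i$ and $P^i_{K^i}=\delta_{K^i}$. Define the \emph{start-up term}
\[
 E=2(1-\beta)\sum_{i\in\I}\bigl[w^i(K^i)\bigr]^+ .
\]

\begin{theorem}\label{thm:main}
Consider monotone restart arms satisfying (N). For all $n>m\ge1$, all $\beta\in(0,1)$ and all initial states,
\[
 S(\WIP)\;\ge\;m\int_0^\infty\bigl(1-e^{-G_\lambda/m}\bigr)\,d\lambda-E\;\ge\;\Bigl(1-\frac1e\Bigr)S(\OPT)-E .
\]
\end{theorem}

The theorem is proved one level at a time. Let
\[
 R_\lambda=(1-\beta)\,\EXP\Bigl[\sum_{t\ge0}\beta^t\sum_iA^i_t\,r^i_\lambda(X^i_t)\Bigr],
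\]
where the actions are those of $\WIP$.

\begin{proposition}\label{prop:level}
For monotone restart arms and every $\lambda$,
\[
 R_\lambda\ge m\Bigl[1-\prod_{i=1}^n\Bigl(1-\frac{p^i_\lambda}{m}\Bigr)\Bigr]
 -2(1-\beta)\,\bigl|\{i\in\I:\ w^i(K^i)\ge\lambda\}\bigr| .
\]
\end{proposition}

The proof is in Appendix~\ref{app:level} and uses the lemmas of Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (N), $\WIP$ activates only arms whose current index is non-negative. Lemma~\ref{lem:arm}.c and~\eqref{eq:saving} therefore give $S(\WIP)=\int_0^\infty R_\lambda\,d\lambda$. Integrating Proposition~\ref{prop:level} and using $1-y\le e^{-y}$ gives the first inequality. The second follows from Lemma~\ref{lem:saving}, because $1-e^{-y}\ge(1-1/e)\min\{1,y\}$ for $y\ge0$.
\end{proof}

\begin{corollary}\label{cor:main}
Consider monotone restart arms satisfying (N).
\begin{enumerate}
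\item[a.] If every arm starts in an absorbing worst state, then $S(\WIP)\ge(1-1/e)S(\OPT)$.
\item[b.] Fix the arms, suppose that each $P^i$ has a single recurrent class, and suppose that (N) holds for all $\beta$ near~$1$. Then, from any initial states, $S(\WIP)\ge(1-1/e)S(\OPT)-O(1-\beta)$ as $\beta\uparrow1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In part~a, $\I=\emptyset$. In part~b, the differences $d^i(x)-d^i(y)$ stay bounded as $\beta\uparrow1$, because the average cost of a unichain matrix does not depend on the initial state~\cite[Section~8.2]{Put}. Hence $w^i(K^i)=r^i(K^i)$ stays bounded.
\end{proof}

\paragraph{Some remarks}
\begin{enumerate}
\item The first bound of Theorem~\ref{thm:main} involves only the indices and the functions $N^i_\lambda$. Both are produced by the algorithm of~\cite{AM22}, so the bound can be evaluated without simulating the joint system.
\item The proof compares $\WIP$ with the upper bound of Lemma~\ref{lem:saving}. The guarantee therefore also holds against Whittle's relaxation, in which the budget $m$ is imposed only in discounted expectation.
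\end{enumerate}

\section{Examples which attain the constant}\label{sec:tight}

A \emph{timer} $T(K,b)$, where $b>0$, is the following arm. When passive, it moves from $x$ to $\min\{x+1,K\}$. When active, it moves to state~$1$. Its costs are zero except for $c(K,0)=b$. A timer is a monotone restart arm with an absorbing worst state. If it is restarted at time $t$ and then left alone, it is next in its worst state at time $t+K$.

For a timer, $d(x)=b\beta^{K-x}/(1-\beta)$. Also $V_0=0$, so $\Delta_0(x)=0$ for $x<K$. Together with Lemma~\ref{lem:arm}.c, this gives
\begin{equation}\label{eq:timer}
 r(x)=b\,\frac{\beta^{K-x}-\beta^K}{1-\beta},\qquad
 w(x)=0\ \ (x<K),\qquad w(K)=r(K)=b\,\frac{1-\beta^K}{1-\beta}.
\end{equation}
In particular, any system of timers satisfies~(N).

\begin{theorem}\label{thm:tight}
For every $\eta>0$ there are a finite list of timers and a $\beta_0<1$ with the following property. Let $m\ge1$ and $\beta\in(\beta_0,1)$. Take $m$ copies of each timer in the list, all started in their worst states. Then, however ties are resolved,
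\[
 S(\WIP)\le\Bigl(1-\frac1e+\eta\Bigr)S(\MYP)
 \qquad\text{and}\qquad
 J(\MYP)<\eta\,J(\WIP).
\]
\end{theorem}

\begin{proof}
Fix an integer $k\ge2$ and a number $0<\varepsilon<k^{-k}$. For $j=1,\dots,k$, \emph{class $j$} consists of $mk^{j-1}$ copies of $T(k^j,b_j)$, where $b_j=(1+j\varepsilon)k^{-j}$. There are also $m$ \emph{fillers} $T(1,\varepsilon)$. Call a timer \emph{expired} when it is in its worst state.

By~\eqref{eq:timer}, the index of an expired timer of class $j$ equals its value of~$r$, and it tends to $1+j\varepsilon$ as $\beta\uparrow1$. So for $\beta$ near~$1$, $\WIP$ ranks expired timers in the class order $k,k-1,\dots,1$. Since $b_1>\dots>b_k>\varepsilon$, $\MYP$ ranks them in the opposite order. Both policies put the fillers next. Hence neither ever restarts a timer which has not expired.

\emph{The schedule of $\WIP$.} A \emph{$j$-block} is an interval of times $[uk^j,(u+1)k^j)$, where $u\ge0$ is an integer. Declare every $k$-block \emph{free}. Within a free $j$-block, assign the first $(j-1)$-block to class $j$ and declare the other $k-1$ of them free. We claim that all $m$ activations go to class $j$ at the times assigned to it, and that class $j$ is activated at no other time.

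We use downward induction on~$j$. Suppose that the claim holds for the classes above~$j$. Outside the free $j$-blocks, these classes take all the activations. Inside the free $j$-blocks they take none, so class $j$ has priority. We now use induction on time. Let $t$ lie in a free $j$-block, and let $s=t\bmod k^j$.

If $s<k^{j-1}$, then at most $k^{j-1}-1$ of the preceding $k^j-1$ times are assigned to class~$j$. So at most $m(k^{j-1}-1)$ timers of the class are unexpired. At least $m$ are expired, and $m$ are restarted.

If $s\ge k^{j-1}$, then $mk^{j-1}$ restarts of class $j$ have taken place in the current block. They involve distinct timers, and none of these expires again within the block. So no timer of class $j$ is expired. This proves the claim.

The schedule is periodic. Class $j$ receives a fraction $k^{-1}(1-1/k)^{k-j}$ of the times, and the fillers receive the remaining fraction $q=(1-1/k)^k$. By~\eqref{eq:saving},
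\begin{equation}\label{eq:wip}
 \lim_{\beta\uparrow1}\frac{S(\WIP)}m=\sum_{j=1}^k\frac{1+j\varepsilon}{k}\Bigl(1-\frac1k\Bigr)^{k-j}+\varepsilon q\le1-q+k\varepsilon .
\end{equation}

\emph{The schedule of $\MYP$.} We claim that class $j$ takes all $m$ activations on a set of times with period $k^j$ and density $1/k$, and takes none at other times. Suppose that this holds for the classes below~$j$. They leave $(k-j+1)k^{j-1}\ge k^{j-1}$ unused times in $[0,k^j)$. Class $j$ is restarted, $m$ timers at a time, at the first $k^{j-1}$ of these. Each such group expires $k^j$ steps later. By periodicity that time is again unused by the lower classes, so the group is restarted at once. The claim follows by induction, and
\begin{equation}\label{eq:myp}
 \lim_{\beta\uparrow1}\frac{S(\MYP)}m=\sum_{j=1}^k\frac{1+j\varepsilon}k\ge1 .
\end{equation}

\emph{Comparison.} We have $J_0/m=\varepsilon+\sum_j(1+j\varepsilon)/k$. Hence $J(\MYP)/m$ tends to $\varepsilon$, while the limit of $J(\WIP)/m$ is at least $q-k\varepsilon$. Choose $k$ so that $q>1/e-\eta/2$. Then choose $\varepsilon$ so small that $k\varepsilon<\eta/2$ and $\varepsilon<\eta(q-k\varepsilon)$. By~\eqref{eq:wip} and~\eqref{eq:myp}, both assertions hold for $\beta$ near~$1$. The two schedules of classes do not depend on~$m$, so neither does~$\beta_0$.
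\end{proof}

\paragraph{Some remarks}
\begin{enumerate}
\item The examples satisfy the hypotheses of both parts of Corollary~\ref{cor:main}, and $S(\OPT)\ge S(\MYP)$. Thus $1-1/e$ is the best constant in Theorem~\ref{thm:main} and in both parts of the corollary, for each~$m$ separately.
\item The arm types and the ratio $n/m$ do not depend on~$m$. The loss therefore survives the many-arm scaling of~\cite{WW90,V16}.
\item Like Experiments 1--4 of~\cite{AM22}, the examples have restarts to state~$1$, stochastically monotone passive matrices, non-decreasing passive costs and a common constant active cost. Those experiments report $J(\OPT)/J(\WIP)$ and $1-J(\WIP)/J(\MYP)$. In our examples the first quantity is arbitrarily close to zero and the second is arbitrarily negative. This is why the guarantee is stated for savings.
\item Under $\MYP$, the timers follow the rate-monotonic rule of~\cite{LL73}, which wastes no capacity when the periods divide one another. Under $\WIP$, the slow timers occupy all servers for long stretches, and the restarts which the fast timers miss meanwhile cannot be made up. The case $k=2$ gives the ratio $3/4$ known for blocking bandits~\cite{BSSS19}.
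\end{enumerate}

\section{Some limits of the guarantee}

\subsection{The start-up term}

\begin{proposition}\label{prop:start}
For every $\beta\in(0,1)$ and $\eta>0$, there is a system of timers with $m=1$, all started in state~$1$, for which $S(\WIP)<\eta\,S(\OPT)$.
\end{proposition}

\begin{proof}
Take $K-1$ copies of $T(K,1)$ and one filler $T(1,\beta^{K-1})$. By~\eqref{eq:timer}, $\WIP$ activates only the filler before time $K-1$. Hence~\eqref{eq:saving} gives $S(\WIP)\le\beta^{K-1}\bigl(1+\frac1{1-\beta}\bigr)$.

Another policy restarts copy number $t+1$ at time $t$, for $t=0,\dots,K-2$, and activates the filler afterwards. That copy is in state $t+1$ when it is restarted. The saving of this policy is therefore at least
\[
 \sum_{t=0}^{K-2}\bigl(\beta^{K-1}-\beta^{K+t}\bigr)\ge\beta^{K-1}\Bigl(K-\frac1{1-\beta}\Bigr).
\]
The result follows by taking $K$ large.
\end{proof}

\subsection{Restart arms with non-monotone costs}

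Controlled restarts suffice for indexability~\cite{AM22}. The next example shows that they do not suffice for a performance guarantee.

\begin{proposition}\label{prop:nonmono}
For every $K\ge5$ there is a system of two restart arms with $m=1$, satisfying (M1), (M2) and (N), such that $S(\WIP)=3/K$ and $S(\OPT)\ge1$ for all $\beta$ near~$1$. All indices are at most $K$, so the start-up term tends to zero as $\beta\uparrow1$.
\end{proposition}

\begin{proof}
Arm~2 is $T(2,3/K)$, with indices $0$ and $3(1+\beta)/K$. Arm~1 has the dynamics of a timer with $K$ states. Its costs are zero except for $c(1,1)=-1$ and $c(K,1)=-(K-3)$, so $r^1(x)=-c(x,1)$. It is indexable because it has controlled restarts. Its indices are at most $K-3$, since no activation is worthwhile at a larger penalty. Optimising over the first state in which it is restarted gives
\begin{equation}\label{eq:cycle}
 -V_\lambda(1)=\max\Bigl\{0,\ \max_x\frac{\beta^{x-1}(r^1(x)-\lambda)}{1-\beta^x}\Bigr\}.
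\end{equation}

At $\lambda=0$ the maximum is $1/(1-\beta)$. Restarting in state~$2$ therefore saves $\theta=\beta/(1-\beta)$, whereas waiting saves at most $\max\{\beta\theta,\beta^{K-2}(K-3+\theta)\}$. The latter is smaller than $\theta$, because $\theta(1-\beta^{K-2})\ge(K-2)\beta^{K-2}$. Hence $w^1(2)>0$.

At $\lambda=4/K$, multiply the terms $x=1$ and $x=K$ of~\eqref{eq:cycle} by $1-\beta$. As $\beta\uparrow1$ they tend to $(K-4)/K$ and $(K-3-4/K)/K$, and the second limit is larger. So for $\beta$ near~$1$, we have $w^1(1)\le4/K<w^2(2)$.

Start from the joint state $(1,2)$. Then $\WIP$ activates arm~2 and moves to $(2,1)$. There it activates arm~1, for which $r^1(2)=0$, and returns to $(1,2)$. By~\eqref{eq:saving} and~\eqref{eq:timer}, $S(\WIP)=3/K$. Activating arm~1 at all times saves~$1$.
\end{proof}

\section{Conclusion}

For monotone restart arms satisfying (N), the Whittle index policy obtains $1-1/e$ of the optimal saving up to a start-up term, and no larger constant holds for any number of activations. The worst examples combine deterministic ageing with widely separated time scales, so that slow arms which start together stay together. We have not determined whether a larger constant holds in the limit $\beta\uparrow1$ for arms with irreducible passive matrices.

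\appendix

\section{Two lemmas on a single arm}\label{app:lemmas}

Fix a monotone restart arm and a level $\lambda$, and drop the subscript $\lambda$ from $\U$, $N$, $\nu$, $p$ and~$\varphi$. Call a non-negative measure $\mu$ \emph{rising} if $\mu\preceq\mu P$. Multiplication by a positive constant preserves this property.

\begin{lemma}\label{lem:rising}
\begin{enumerate}
\item[a.] The measures $\delta_1$ and $Q$ are rising.
\item[b.] If $\mu$ is rising, then so are $\mu P$ and the restriction of $\mu$ to any set $\{1,\dots,y\}$.
\item[c.] Let $(Y_t)$ be the passive chain from any initial state, and let $0\le t_1<\dots<t_k$ be fixed times. Then
\[
 \PR(Y_{t_1},\dots,Y_{t_k}\notin\U)\le\PR(\tau\ge k\mid X_0=1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a. Every probability measure dominates $\delta_1$. The measure $QP$ is a mixture of rows of~$P$, and each row dominates~$Q$.

b. The claim for $\mu P$ holds because $P$ preserves non-decreasing functions. Testing against indicators of upper sets shows that $\mu$ is rising if and only if, for every~$z$,
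\[
 \sum_{x<z}\mu(x)\sum_{x'\ge z}P_{xx'}\;\ge\;\sum_{x\ge z}\mu(x)\sum_{x'<z}P_{xx'} .
\]
Restrict $\mu$ to $\{1,\dots,y\}$. For $z\le y$, the left side is unchanged and the right side does not increase. For $z>y$, the right side becomes zero.

c. Let $Z$ be the diagonal matrix of the indicator of the lower set $\X\setminus\U$. If $Y_0=x$, the probability on the left is
\[
 \delta_xP^{t_1}Z\,P^{t_2-t_1}Z\cdots P^{t_k-t_{k-1}}Z\,\ONE .
\]
Both $P$ and $Z$ preserve non-negative non-increasing functions. So replacing $\delta_xP^{t_1}$ by $\delta_1$ does not decrease this product. If $\mu$ is rising, $f$ is non-increasing and $s\ge1$, then $\mu P^sf\le\mu Pf$. By parts a and~b, each measure $\delta_1Z(PZ)^j$ is rising. Working from left to right, we may therefore replace every remaining power of $P$ by $P$ without decreasing the product. The result is $\delta_1Z(PZ)^{k-1}\ONE=\PR(\tau\ge k\mid X_0=1)$.
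\end{proof}

The next lemma spreads the discounted number of activations $N(x)$ over time in a monotone way.

\begin{lemma}\label{lem:profile}
There are functions $a_s\colon\X\to[0,1]$, $s\ge0$, with the following properties.
\begin{enumerate}
\item[a.] $\sum_{s\ge0}\beta^sa_s=N$, and $a_0=0$ outside $\U$.
\item[b.] $Qa_s\le a_{s+1}(x)\le P_xa_s$ for all $x$ and $s$.
\item[c.] If $x\in\U$, then $a_s(x)$ is non-increasing in~$s$.
\item[d.] If $\mu=Q$, or if $\mu$ is rising and vanishes on $\U$, then $\mu a_s$ is non-decreasing in~$s$.
\item[e.] $Qa_s\le p$ for all~$s$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\U=\emptyset$, take $a_s=0$. Otherwise let $\ell=\min\U$, and define a transition matrix by $\tilde P_x=P_{\min\{x,\ell\}}$. It is stochastically monotone and satisfies $Q\preceq\tilde P_x\preceq P_x$. The functions $h_s=\tilde P^s\ONE_\U$ take values in $[0,1]$, are non-decreasing, and are constant on~$\U$.

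Let $H=\sum_s\beta^sh_s$. It is constant on $\U$ and satisfies $H=\beta PH$ outside $\U$, so $H=H(\ell)\varphi$. The equations $H(\ell)=1+\beta P_\ell H$ and $\nu=1+\beta QN$ now give
\[
 \nu=\frac1{1-\beta Q\varphi}\le\frac1{1-\beta P_\ell\varphi}=H(\ell).
\]
Hence $a_s=(\nu/H(\ell))\,h_s$ takes values in $[0,1]$ and satisfies part~a.

Part~b holds because $a_{s+1}(x)=\tilde P_xa_s$ and $a_s$ is non-decreasing. For $x\in\U$, we have $a_{s+1}(x)\le\max_ya_s(y)=a_s(x)$, which is part~c.

For $\mu=Q$, part~d follows by averaging the first inequality of part~b over~$Q$. If $\mu$ is rising and vanishes on $\U$, then $\mu a_{s+1}=\mu\tilde Pa_s=\mu Pa_s\ge\mu a_s$.

Finally, let $s,s'\ge0$ and $u=\max\{s,s'\}$. Then $Qa_s\le Qa_u\le a_u(\ell)\le a_{s'}(\ell)$. Averaging over $s'$ with weights $(1-\beta)\beta^{s'}$ gives part~e.
\end{proof}

\section{Proof of Proposition~\ref{prop:level}}\label{app:level}

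Fix $\lambda$, and keep the notation of Appendix~\ref{app:lemmas} for each arm.

\subsection{The policy as a sequence of questions}

List all pairs $(i,x)$ in order of decreasing $w^i(x)$. Resolve ties first by increasing $i$ and then by decreasing~$x$. Since $w^i$ is non-decreasing, the states of each arm appear in decreasing order.

At time $t$, go down the list, skipping the pairs whose arm has already been selected at this time. At the pair $(i,x)$, ask whether $X^i_t=x$, and select arm $i$ if the answer is yes. Stop when $m$ arms have been selected. These are exactly the arms which $\WIP$ activates.

Consider an observer who knows the initial states and sees only the answers. At every stage, the current states of the arms are independent given the answers so far. This is trivial at the start. It is preserved by a question, because the earlier answers determine which question is asked and the question concerns one arm. It is preserved by a transition, because the answers determine the actions.

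Let $\mu^i$ be the conditional law of the current state of arm~$i$. When $(i,x)$ is asked, all higher states of arm $i$ have been ruled out, so $\mu^i$ is supported on $\{1,\dots,x\}$. A negative answer restricts $\mu^i$ to $\{1,\dots,x-1\}$ and renormalises it. Neither answer changes the other laws. A transition replaces $\mu^i$ by $Q^i$ if arm $i$ was selected, and by $\mu^iP^i$ otherwise.

Let $\sigma^i\in\{0,1,\dots,\infty\}$ be the time of the first activation of arm~$i$. Call the arm \emph{new} at times $t\le\sigma^i$ and \emph{old} afterwards. Parts a and~b of Lemma~\ref{lem:rising} show that
\begin{equation}\label{eq:rising}
 \text{$\mu^i$ is rising whenever arm $i$ is old and not currently selected.}
\end{equation}

\subsection{A potential function}

At every stage, attach to arm $i$ the sequence
\[
 \alpha^i_s=
 \begin{cases}
 p^i, & \text{if the arm is new},\\
 a^i_s(x), & \text{if it is old and currently selected, in state }x,\\
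 \inf_{u\ge s}\mu^ia^i_u, & \text{if it is old and not currently selected},
 \end{cases}
 \qquad s\ge0 .
\]
These numbers lie in $[0,1]$ and are known to the observer. For an arm which is not selected, they are non-decreasing in~$s$. Define
\[
 \Phi=m\sum_{s\ge0}\beta^s\prod_{i=1}^n\Bigl(1-\frac{\alpha^i_s}m\Bigr)\in\Bigl[0,\frac m{1-\beta}\Bigr].
\]
Let $\Phi_t$ and $\Phi_t^+$ be its values before and after the questions of time~$t$. We claim that
\begin{equation}\label{eq:questions}
 \EXP[\Phi^+_t]\le\EXP[\Phi_t].
\end{equation}

A question $(i,x)$ changes only the sequence $\alpha^i$, and $\Phi$ is affine and non-increasing in this sequence. It is therefore enough to show that no $\alpha^i_s$ decreases in conditional expectation. For a new arm nothing changes. For an old arm, drop the superscript and write $\mu=\mu(x)\delta_x+\mu'$, where $\mu'$ is the restriction of $\mu$ to $\{1,\dots,x-1\}$. The conditional expectation of $\alpha_s$ after the answer is
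\begin{equation}\label{eq:after}
 \mu(x)a_s(x)+\inf_{u\ge s}\mu'a_u .
\end{equation}
There are two cases.
\begin{itemize}
\item If $x\in\U$, then $a_s(x)\ge a_u(x)$ for all $u\ge s$, by Lemma~\ref{lem:profile}.c. So~\eqref{eq:after} is at least $\inf_{u\ge s}\mu a_u=\alpha_s$.
\item If $x\notin\U$, then $\mu'$ vanishes on $\U$. It is rising by~\eqref{eq:rising} and Lemma~\ref{lem:rising}.b. By Lemma~\ref{lem:profile}.d, the infimum in~\eqref{eq:after} is attained at $u=s$. So~\eqref{eq:after} equals $\mu a_s\ge\alpha_s$.
\end{itemize}
The number of questions at each time is bounded, so~\eqref{eq:questions} follows.

\subsection{The effect of a transition}

Let $\B$ be the set of arms selected at time~$t$. Let $\alpha$ denote the sequences after the questions of time~$t$, and $\hat\alpha$ the sequences before the questions of time $t+1$. For all $s\ge1$,
\begin{equation}\label{eq:shift}
 \hat\alpha^i_{s-1}\ge\alpha^i_s\quad(i\notin\B),
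 \qquad
 \hat\alpha^j_{s-1}=Q^ja^j_{s-1}\le\alpha^j_s\quad(j\in\B).
\end{equation}
The first relation is an equality for a new arm. For an old arm it follows from $\mu Pa_u\ge\mu a_{u+1}$, which holds by Lemma~\ref{lem:profile}.b. In the second relation, the equality follows from Lemma~\ref{lem:profile}.d. The inequality is Lemma~\ref{lem:profile}.b for an old arm and Lemma~\ref{lem:profile}.e for a new one.

Put $F_s=\prod_{i\notin\B}(1-\alpha^i_s/m)$. This is non-increasing in~$s$. Recall that $\prod_jy_j-\prod_jz_j\le\sum_j(y_j-z_j)$ whenever $0\le z_j\le y_j\le1$. With~\eqref{eq:shift}, this gives
\begin{align*}
 \beta\Phi_{t+1}
 &\le m\sum_{s\ge1}\beta^sF_s\prod_{j\in\B}\Bigl(1-\frac{Q^ja^j_{s-1}}m\Bigr)\\
 &\le m\sum_{s\ge1}\beta^sF_s\prod_{j\in\B}\Bigl(1-\frac{\alpha^j_s}m\Bigr)
   +F_0\sum_{j\in\B}\sum_{s\ge1}\beta^s\bigl(\alpha^j_s-Q^ja^j_{s-1}\bigr).
\end{align*}
The first sum in the last line is $\Phi^+_t$ without its term $s=0$. That term is at least $F_0(m-\sum_{j\in\B}\alpha^j_0)$. Using Lemma~\ref{lem:profile}.a, we obtain
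\begin{equation}\label{eq:drift}
 \Phi^+_t-\beta\Phi_{t+1}\ge F_0\Bigl(m-\sum_{j\in\B}\rho^j\Bigr),
 \qquad\text{where }\ \rho^j=\sum_{s\ge0}\beta^s\alpha^j_s-\beta Q^jN^j .
\end{equation}
For an old arm, $\rho^j=r^j_\lambda(X^j_t)$. For a new arm,
\[
 \rho^j=r^j_\lambda(K^j)=r^j_\lambda(X^j_t)+\nu^j-N^j(X^j_t).
\]
In both cases $0\le\rho^j\le1$. In particular, the right side of~\eqref{eq:drift} is non-negative.

Call time $t$ \emph{slack} if some selected arm is not urgent. We claim that
\begin{equation}\label{eq:onestep}
 m-\sum_{j\in\B}r^j_\lambda(X^j_t)\le\Phi^+_t-\beta\Phi_{t+1}
 +\ONE\{t\text{ is slack}\}\sum_{i:\,\sigma^i>t}p^i
 +\sum_{i:\,\sigma^i=t}\bigl(\nu^i-N^i(X^i_t)\bigr).
\end{equation}
If $t$ is not slack, the left side is zero by Lemma~\ref{lem:arm}.b, and the right side is non-negative.

If $t$ is slack, the questions reached a pair with index below~$\lambda$. So for every $i\notin\B$, all urgent states of arm $i$ have been ruled out. If such an arm is old, then $\alpha^i_0\le\mu^ia^i_0=0$. Therefore $1-F_0\le\frac1m\sum_{i:\,\sigma^i>t}p^i$. Since $0\le m-\sum_j\rho^j\le m$, inequality~\eqref{eq:drift} gives
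\[
 \Phi^+_t-\beta\Phi_{t+1}\ge m-\sum_{j\in\B}\rho^j-\sum_{i:\,\sigma^i>t}p^i .
\]
Substituting the values of $\rho^j$ proves~\eqref{eq:onestep}.

Now multiply~\eqref{eq:onestep} by $(1-\beta)\beta^t$, take expectations, apply~\eqref{eq:questions}, and sum over~$t$. The potential terms telescope to $(1-\beta)\Phi_0$. All arms are new at time zero, so
\begin{equation}\label{eq:total}
 m-R_\lambda\le m\prod_{i=1}^n\Bigl(1-\frac{p^i}m\Bigr)+(1-\beta)\sum_{i=1}^n(L^i+M^i),
\end{equation}
where
\[
 L^i=p^i\,\EXP\Bigl[\sum_{t<\sigma^i}\beta^t\,\ONE\{t\text{ is slack}\}\Bigr],
 \qquad
 M^i=\EXP\Bigl[\beta^{\sigma^i}\bigl(\nu^i-N^i(X^i_{\sigma^i})\bigr)\ONE\{\sigma^i<\infty\}\Bigr].
\]

\subsection{The loss before the first restart}

If $\U^i=\emptyset$, then $L^i=M^i=0$. If $\U^i\ne\emptyset$ and $i\notin\I$, then arm $i$ stays in the urgent state $K^i$ up to time $\sigma^i$. Every urgent arm is selected at a slack time, so again $L^i=M^i=0$.

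In view of~\eqref{eq:total}, it remains to show that $L^i\le1$ and $M^i\le1$ whenever $\U^i\neq\emptyset$. In this case $\nu^i-N^i(x)=1-r^i_\lambda(x)\le1$ for all~$x$, which gives $M^i\le1$.

To bound $L^i$, generate the transitions of the arms from independent sequences of random variables, one sequence for each arm. Let $(Y_t)$ be the trajectory which arm $i$ follows if it is never activated. Run $\WIP$ on the other $n-1\ge m$ arms alone, with the same random variables. Let $T_1<T_2<\cdots$ be the slack times of this reduced system, where $T_k=\infty$ if there are fewer than~$k$. These times are independent of $(Y_t)$.

Before time $\sigma^i$, the full and reduced systems select the same arms, they have the same slack times, and $X^i_t=Y_t$. At a slack time before $\sigma^i$, arm $i$ is not selected and hence is not urgent. So $T_k<\sigma^i$ implies that $Y_{T_1},\dots,Y_{T_k}\notin\U^i$. Condition on the times $(T_k)$, apply Lemma~\ref{lem:rising}.c, and use $T_k\ge k-1$. With $\tau$ the hitting time of $\U^i$, we get
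\[
 L^i\le p^i\sum_{k\ge1}\beta^{k-1}\,\PR(\tau\ge k\mid X_0=1)
 =p^i\,\frac{1-\varphi^i(1)}{1-\beta}=\nu^i-N^i(1)\le1 .
\]
This completes the proof of Proposition~\ref{prop:level}.\qed

\end{document}
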